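# Bounding Differences of Conditional Value-at-Risk via Auxiliary Distributions: Errors at Nearby Decisions Cancel

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an auxiliary model reproduces the cost CDF of every decision to within $\epsilon$. Known bounds then locate each CVaR to within order $\epsilon/\alpha$. We show that the errors at nearby decisions must almost cancel, although nothing is assumed about the joint law of their costs. For bounded linear costs and two decisions at distance $d$, the error in the CVaR difference is at most $\frac{\epsilon d}{\pi\alpha}(\ln\frac1d+9)$ in every dimension. The logarithm and the constant $1/\pi$ are both optimal. Consequently, optimizing the auxiliary model has regret $O(\epsilon^2\ln^2\frac1\epsilon)$ at a quadratic minimum, and regret exponentially small in $1/\epsilon$ at a sharp minimum. We also find the optimal order of cancellation for nonlinear costs with $k$ bounded derivatives.

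## 1 Introduction

A risk-averse agent often evaluates its options in a simplified model because the true model is expensive. What it needs from the simplified model is a comparison: which of two decisions is safer, or in which direction the current decision should move. An error common to all decisions is harmless for this purpose. It is therefore natural to ask how much the error can vary from one decision to another.

We measure risk by Conditional Value-at-Risk (CVaR) (Rockafellar and Uryasev 2002). Pariente and Indelman (2025) bound the CVaR of a cost through an auxiliary variable whose cumulative distribution function (CDF) is within $\epsilon$ of the true one, extending the bounds of Thomas and Learned-Miller (2019). Their later work uses such intervals to eliminate actions (Pariente and Indelman 2026). Subtracting two intervals leaves an uncertainty of order $\epsilon/\alpha$, however similar the decisions are.

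In stochastic programming, a uniform error $\epsilon$ in the objective gives regret $O(\epsilon)$ and, under quadratic growth, an error $O(\sqrt\epsilon)$ in the minimizer (Rachev and Römisch 2002). Better rates follow if the derivatives of the error are also controlled (Shapiro 1994). Römisch and Schultz (1996) obtain such control in recourse models from multivariate distribution functions. However, closeness of all one-dimensional projections does not imply closeness of multivariate distribution functions (Zaitsev 1994). It controls transport distance only with an exponent that deteriorates with the dimension (Bobkov and Götze 2024).

We show that the one-dimensional CDF bounds nevertheless control CVaR differences. To our knowledge, this has not been observed before. There are three contributions.

1. For linear costs, we bound the error in a CVaR difference with the optimal leading term. We also give a version computed from auxiliary samples.
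2. For costs with $k$ bounded derivatives in the decision, we determine the optimal order of this error, using the CDF bound only at nearby decisions.
3. For linear costs, we improve the error in CVaR gradients from order $\sqrt\epsilon$ to $\epsilon\ln\frac1\epsilon$, and the regret under quadratic growth from order $\epsilon$ to $\epsilon^2\ln^2\frac1\epsilon$. Both leading constants are optimal.

The main bound is proved in Section 4. The supplemental material contains the extremal examples and the remaining proofs.

## 2 Preliminaries

Throughout, $\alpha\in(0,1)$ and $\epsilon\in(0,1]$. For a bounded random variable $Z$ with CDF $F_Z$, let $\mathrm{VaR}_\alpha(Z)\triangleq\inf\{z:F_Z(z)>1-\alpha\}$ and
$$\mathrm{CVaR}_\alpha(Z)\triangleq\min_{t\in\mathbb R}\Big\{t+\frac1\alpha\mathbb E(Z-t)^+\Big\}.\tag{1}$$
The minimum is attained at every $t$ with $P(Z>t)\le\alpha\le P(Z\ge t)$, and in particular at $\mathrm{VaR}_\alpha(Z)$ (Rockafellar and Uryasev 2002).

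**Theorem 2.1** (Pariente and Indelman 2025). *If $Z,Z'$ take values in $[a,b]$ and $F_{Z'}-F_Z\le\epsilon<\alpha$ everywhere, then*
$$\mathrm{CVaR}_\alpha(Z)\le\frac\epsilon\alpha\, b+\Big(1-\frac\epsilon\alpha\Big)\mathrm{CVaR}_{\alpha-\epsilon}(Z').$$

Suppose that $|F_Z-F_{Z'}|\le\epsilon$. Applying the theorem in both directions gives
$$|\mathrm{CVaR}_\alpha(Z)-\mathrm{CVaR}_\alpha(Z')|\le\epsilon(b-a)/\alpha,\tag{2}$$
which is trivial when $\epsilon\ge\alpha$. For continuously differentiable $\varphi$, integration by parts gives
$$|\mathbb E\varphi(Z)-\mathbb E\varphi(Z')|\le\epsilon\int_a^b|\varphi'(z)|\,dz.\tag{3}$$

**Theorem 2.2** (Massart 1990). *The empirical CDF $\hat F$ of $n$ i.i.d. samples from $F$ satisfies $P(\sup|\hat F-F|>z)\le2e^{-2nz^2}$ for all $z>0$.*

## 3 Problem Formulation

Let $X$ (the true model) and $Y$ (the auxiliary model) be random vectors in a compact set $K\subset\mathbb R^m$. A decision $\theta\in\mathbb R^m$, such as a portfolio, has costs $X_\theta=\langle\theta,X\rangle$ and $Y_\theta=\langle\theta,Y\rangle$. We assume the CDF bound for each decision separately:
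$$|F_{X_\theta}(z)-F_{Y_\theta}(z)|\le\epsilon\qquad\text{for all }\theta\in\mathbb R^m,\ z\in\mathbb R.\tag{H}$$
Equivalently, the signed measure $\mu\triangleq P_X-P_Y$ satisfies $|\mu(A)|\le\epsilon$ for every open or closed half-space $A$.

We measure a decision by the range of its cost, which is the seminorm
$$w(\theta)\triangleq\max_{x\in K}\langle\theta,x\rangle-\min_{x\in K}\langle\theta,x\rangle .$$
The error of the auxiliary model is
$$\Delta(\theta)\triangleq\mathrm{CVaR}_\alpha(X_\theta)-\mathrm{CVaR}_\alpha(Y_\theta).$$
Our goal is to bound $|\Delta(\theta)-\Delta(\theta')|$, the error made in comparing two decisions.

Suppose that $w(\theta),w(\theta')\le D$ and $d=w(\theta-\theta')$. Then (2), together with monotonicity and translation equivariance of CVaR, gives
$$|\Delta(\theta)-\Delta(\theta')|\le\min\{2\epsilon D/\alpha,\ d\}.\tag{4}$$
We ask whether the two small quantities $\epsilon$ and $d$ can be multiplied.

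## 4 Theoretical Bounds on CVaR Differences

The answer is that they can, at the price of one logarithm.

**Theorem 4.1.** *Assume (H). If $w(\theta),w(\theta')\le D$ and $d=w(\theta-\theta')>0$, then*
$$|\Delta(\theta)-\Delta(\theta')|\le\frac{\epsilon d}{\pi\alpha}\Big(\ln\frac Dd+9\Big).\tag{5}$$

The proof uses two lemmas. The first removes the minimization in (1).

**Lemma 4.2.** *Let $P_0,P_1$ be probability measures on one space, and let $\mu=P_1-P_0$. Write $\Delta[u]$ for the CVaR of $u$ under $P_1$ minus its CVaR under $P_0$. Let $u,u'$ be bounded measurable functions with $|u-u'|\le h$ and $\sup_t|\mu(u'>t)|\le\epsilon$. Then*
$$\alpha\,|\Delta[u]-\Delta[u']|\le\epsilon h+\sup_{\inf u\le t\le\sup u}\Big|\int\big[(u'-t)^+-(u-t)^+\big]d\mu\Big|.$$

*Proof.* For $\lambda\in[0,1]$, let $c(\lambda)$ and $t_\lambda$ be the CVaR and VaR of $u$ under $P_0+\lambda\mu$. By (1), $c$ is a minimum over $t\in[\inf u,\sup u]$ of affine functions of $\lambda$ with bounded slopes. Hence $c$ is Lipschitz. At any interior point where it is differentiable, its derivative is the slope of the minimizing affine function. Therefore
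$$\alpha\Delta[u]=\int_0^1\!\!\int(u-t_\lambda)^+\,d\mu\,d\lambda .$$
The same formula holds for $u'$ with its quantiles $t'_\lambda$, and $|t_\lambda-t'_\lambda|\le h$. The function $t\mapsto\int(u'-t)^+d\mu=\int_t^\infty\mu(u'>z)\,dz$ is $\epsilon$-Lipschitz. Replacing $t'_\lambda$ by $t_\lambda$ thus changes $\alpha\Delta[u']$ by at most $\epsilon h$. $\square$

Assumption (H) directly controls functions of one projection. The second lemma controls a function of two projections.

**Lemma 4.3.** *Assume (H). Let $f,b$ be real affine functions with $|f|\le R$ and $|b|\le1$ on $K$. Then*
$$\Big|\int\frac{bf}{f^2+y^2}\,d\mu\Big|\le\begin{cases}2\epsilon/y,&y>0,\\[2pt]4\epsilon R/(R^2+y^2),&y>R.\end{cases}$$

*Proof.* Let $M(z)=\int\frac b{z-f}\,d\mu$ for $z\in\mathbb C\setminus[-R,R]$. The integral to be bounded is $-\operatorname{Re}M(iy)$. We first prove that
$$|M(z)|\le2\epsilon/|\operatorname{Im}z|.\tag{6}$$
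This claim does not involve $R$. By shifting $f$ and conjugating, we may therefore take $z=iy$ with $y>0$.

For $\operatorname{Im}\zeta>0$ and $x\in K$, define
$$W(\zeta,x)=\frac y2\Big[(1+b(x))\,\zeta-\frac{1-b(x)}\zeta\Big]-f(x).$$
Both $\zeta$ and $-1/\zeta$ lie in the upper half-plane, and $|b|\le1$, so $\operatorname{Im}W>0$. Thus $G(\zeta)=\int\log W(\zeta,x)\,d\mu(x)$, with the principal logarithm, is holomorphic. Moreover,
$$\arg W=\int_0^\pi\mathbf 1\{\operatorname{Im}(e^{-i\phi}W)>0\}\,d\phi .$$
Since $W$ is affine in $x$, each of these indicators is that of a half-space or is constant. By (H), $|\operatorname{Im}G|\le\pi\epsilon$ on the whole upper half-plane.

Put $g(\omega)=G\big(i\frac{1+\omega}{1-\omega}\big)$ for $|\omega|<1$. For $0<\rho<1$, the Taylor series of $g$ gives
$$\rho\,|g'(0)|=\frac1\pi\int_0^{2\pi}\operatorname{Im}g(\rho e^{i\phi})\,\sin\big(\phi+\arg g'(0)\big)\,d\phi\le4\epsilon .$$
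As $g'(0)=2iG'(i)$, we obtain $|G'(i)|\le2\epsilon$. On the other hand, $W(i,x)=iy-f(x)$ and $\partial_\zeta W(i,x)=y\,b(x)$. So $G'(i)=yM(iy)$, which proves (6) and the first bound.

For the second bound, fix $\rho\in(R,y)$ and put $Q(z)=(1-\rho^2/z^2)\,zM(z)$. This function is holomorphic on $|z|>R$, including at infinity. At $z=\rho e^{i\phi}$ we have $|1-\rho^2/z^2|=2|\sin\phi|$, so (6) gives $|Q(z)|\le4\epsilon$.

The function $Q(z)-Q(-z)$ vanishes at infinity. By the Schwarz lemma in the variable $\rho/z$, its modulus is at most $8\epsilon\rho/|z|$ for $|z|\ge\rho$. At $z=iy$ this reads
$$(1+\rho^2/y^2)\,y\cdot2|\operatorname{Re}M(iy)|\le8\epsilon\rho/y.$$
Let $\rho\downarrow R$. $\square$

*Proof of Theorem 4.1.* Put $h=d/2$ and $R=2D$, and note that $h\le D$. Let $u(x)=\langle\theta,x\rangle$ and $u'(x)=\langle\theta',x\rangle+c$, with $c$ chosen so that $|u-u'|\le h$ on $K$. Adding $c$ does not change $\Delta(\theta')$.

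Fix $t\in[\min_Ku,\max_Ku]$. Set $b=(u'-u)/h$ and $f_s=u-t+shb$ for $s\in[0,1]$. Then $|b|\le1$ and $|f_s|\le R$ on $K$. The identity
$$z^+=\frac z2+\frac1{2\pi}\int_0^\infty\ln\Big(1+\frac{z^2}{y^2}\Big)dy$$
and Fubini's theorem give
$$\int(f_1^+-f_0^+)\,d\mu=\frac h2\int b\,d\mu+\frac1\pi\int_0^\infty I(y)\,dy,\tag{7}$$
where
$$I(y)\triangleq\frac12\int\ln\frac{f_1^2+y^2}{f_0^2+y^2}\,d\mu=h\int_0^1\!\!\int\frac{bf_s}{f_s^2+y^2}\,d\mu\,ds.$$
By (3), the first term on the right of (7) has modulus at most $\epsilon h$. Lemma 4.3 gives
$$\int_{h/2}^R|I(y)|\,dy\le2\epsilon h\ln\frac{8D}d,\qquad\int_R^\infty|I(y)|\,dy\le\pi\epsilon h,\qquad|I(h/2)|\le4\epsilon .$$
The function $z\mapsto y/(z^2+y^2)$ has total variation $2/y$, so (3) gives $|I'(y)|\le4\epsilon/y$. Hence
$$\int_0^{h/2}|I(y)|\,dy\le\int_0^{h/2}4\epsilon\Big(1+\ln\frac h{2y}\Big)dy=4\epsilon h.$$
Inserting these estimates into (7) and applying Lemma 4.2 yields
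$$\alpha|\Delta(\theta)-\Delta(\theta')|\le\frac{\epsilon d}\pi\Big(\ln\frac Dd+\frac{3\pi}2+2+\ln8\Big).$$
Finally, $\frac{3\pi}2+2+\ln8<9$. $\square$

Splitting an integral representation of the absolute value by scales is a classical device. Kato (1973) used it to prove an inequality of the same shape for the absolute value of operators. The map $W$ is a weighted form of Boole's transformation $\zeta\mapsto\zeta-1/\zeta$.

The proof uses (H) only on the plane spanned by $\theta$ and $\theta'$. It allows $X$ to be continuous and $Y$ discrete, a case in which total variation gives no information. For illustration, take $D=1$, $d=0.01$ and $\epsilon/\alpha=0.05$. The two bounds in (4) are $0.1$ and $0.01$, while (5) is below $0.0022$.

We have not optimized the additive constant $9$. The leading term cannot be improved.

**Theorem 4.4** (Sharpness). *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Whenever $0<d\le c$ and $\epsilon\ln\frac1d\le c\min(\alpha,1-\alpha)$, there are $X,Y$ in $\mathbb R^2$ satisfying (H), and decisions with $w(\theta),w(\theta')\le1$ and $w(\theta-\theta')=d$, such that*
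$$\Delta(\theta)-\Delta(\theta')\ge\gamma\,\frac{\epsilon d}{\pi\alpha}\ln\frac1d .$$

When $\epsilon\ln\frac1d$ is larger, the theorem can be applied with a smaller $\epsilon$. Thus, for $\alpha\le\frac12$, $D=1$ and small $d$, the worst-case error is $d\min\{1,\frac\epsilon\alpha\ln\frac1d\}$ up to absolute constants.

Costs need not be linear, and a discrepancy bound may be available only near the decisions of interest. The next theorem covers this case along a line of decisions.

**Theorem 4.5** (Nonlinear costs). *Let $k\ge2$. Let $X(s)$ and $Y(s)$, $s\in[-1,1]$, be random functions whose paths $x$ are $C^k$, with $|x^{(j)}|\le1$ for $0\le j\le k$. Assume $|F_{X(s)}-F_{Y(s)}|\le\epsilon$ for each $s\in[-1,1]$, and put $\Delta(s)=\mathrm{CVaR}_\alpha(X(s))-\mathrm{CVaR}_\alpha(Y(s))$.*

1. ***Upper bound:*** *for $s,s'\in[-\frac12,\frac12]$ with $d=|s-s'|>0$,*
$$|\Delta(s)-\Delta(s')|\le\frac{C_k\,d}\alpha\Big(\epsilon^{1-1/k}+\epsilon\ln\frac1d\Big),$$
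*where $C_k$ depends only on $k$.*
2. ***Sharpness:*** *for fixed $\alpha$ and $k$, small $\epsilon$, and $d\le\epsilon^{1/k}$, the worst-case value of the left side is of order $d\min\{1,\epsilon^{1-1/k}+\epsilon\ln\frac1d\}$.*

The exponent $1-1/k$ is the one in the Landau–Kolmogorov inequality. That inequality cannot be applied to $\Delta$ itself, which need not be differentiable even when all paths are linear.

## 5 Concentration Inequalities

We return to linear costs. In practice, the auxiliary CVaR is estimated from samples. If the same samples are used for both decisions, the sampling error is also proportional to $d$.

**Theorem 5.1.** *Fix $\theta,\theta'$ as in Theorem 4.1 and $\delta\in(0,1)$. Let $\hat C_\alpha(\theta)$ be the CVaR of $\langle\theta,\cdot\rangle$ under the empirical law of $n$ i.i.d. copies of $Y$. Put*
$$\hat\Delta(\theta)=\mathrm{CVaR}_\alpha(X_\theta)-\hat C_\alpha(\theta),\qquad\eta=\frac{3\big(\sqrt\pi+\sqrt{\ln(1/\delta)}\big)}{2\sqrt{2n}} .$$
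*With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$,*
$$|\hat\Delta(\theta)-\hat\Delta(\theta')|\le\frac d\alpha\Big[\frac\epsilon\pi\Big(\ln\frac Dd+9\Big)+\eta\Big].\tag{8}$$

Thus $\theta$ can be discarded in favor of $\theta'$ as soon as $\hat C_\alpha(\theta)-\hat C_\alpha(\theta')$ exceeds the right side of (8). No sample of $X$ is needed.

## 6 Optimization with the Auxiliary Distribution

In this section we assume (H) and write $\beta\triangleq\epsilon/(\pi\alpha)$. When $Y_\theta$ has a density, the gradient of $\theta\mapsto\mathrm{CVaR}_\alpha(Y_\theta)$ is the vector of risk contributions $g_Y\triangleq\mathbb E[Y\mid Y_\theta>\mathrm{VaR}_\alpha(Y_\theta)]$ (cf. Tasche 1999).

**Corollary 6.1** (Gradients). *Suppose that $w(\theta)\le1$ and that $Y_\theta$ has a density bounded by $B$. Let $g_X$ be any subgradient of the true CVaR at $\theta$. Then, for every $v$ with $w(v)=1$,*
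$$|\langle g_X-g_Y,v\rangle|\le\beta\Big(\ln\frac B\epsilon+11\Big).$$

*Proof.* Since $w(\theta)\le1$, we have $B\ge1$, so $s\triangleq\epsilon/B\le1$. Let $t=\mathrm{VaR}_\alpha(Y_\theta)$, and center $\langle v,Y\rangle$ by a constant to obtain a variable $b$ with $|b|\le\frac12$. Pointwise,
$$(Y_\theta+sb-t)^+\le(Y_\theta-t)^++sb\,\mathbf 1\{Y_\theta>t\}+(s/2-|Y_\theta-t|)^+ .$$
The last term has expectation at most $Bs^2/4$. By (1) and $P(Y_\theta>t)=\alpha$,
$$\mathrm{CVaR}_\alpha(Y_{\theta+sv})-\mathrm{CVaR}_\alpha(Y_\theta)\le s\langle g_Y,v\rangle+\frac{Bs^2}{4\alpha}.$$
The corresponding increment for $X$ is at least $s\langle g_X,v\rangle$. Theorem 4.1 with $D=2$ and $d=s$ now gives
$$\langle g_X-g_Y,v\rangle\le\beta\Big(\ln\frac{2B}\epsilon+9+\frac\pi4\Big).$$
Note that $9+\ln2+\frac\pi4<11$, and repeat the argument with $-v$. $\square$

Using (2) in place of Theorem 4.1 and optimizing over $s$ gives only the order $\sqrt{B\epsilon}/\alpha$. Some regularity assumption is necessary: by Theorem 4.4, difference quotients of $\Delta$ can stay bounded away from zero as $\epsilon\to0$.

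Now let $\Theta\subseteq\{\theta:w(\theta)\le1\}$ be a feasible set and $\psi$ a deterministic penalty. Put $J_X(\theta)=\mathrm{CVaR}_\alpha(X_\theta)+\psi(\theta)$, and define $J_Y$ likewise. The regret of a minimizer $\theta_Y$ of $J_Y$ is
$$\mathcal R\triangleq J_X(\theta_Y)-\inf_\Theta J_X .$$
We use a growth condition that involves only the auxiliary model: for some $\kappa>0$,
$$J_Y(\theta)\ge J_Y(\theta_Y)+\kappa\,w(\theta-\theta_Y)^p\qquad\text{for all }\theta\in\Theta.\tag{9}$$
For example, (9) holds with $p=1$ and some $\kappa$ if $Y$ has finite support, $\Theta$ is a polytope, $\psi$ is linear and the minimizer is unique.

**Corollary 6.2** (Regret). *Assume (9).*

1. *If $p=2$, then $\displaystyle\mathcal R\le\frac{\beta^2}{4\kappa}\Big[\Big(\ln\frac\kappa\beta+8\Big)^2+4\Big]$.*
2. *If $p=1$, then $\mathcal R\le\beta\exp(8-\kappa/\beta)$.*

*Proof.* By Theorem 4.1 and (9),
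$$\mathcal R\le\sup_{d>0}\Big\{\beta d\Big(\ln\frac1d+9\Big)-\kappa d^p\Big\}.$$
For $p=1$, the supremum is attained at $d=e^{8-\kappa/\beta}$. For $p=2$, use the tangent inequality $d\ln\frac1d\le d\ln\frac\kappa\beta+\frac\beta\kappa-d$ and maximize the resulting quadratic. $\square$

Both corollaries are sharp in the following sense.

**Theorem 6.3.** *Fix $\alpha,\gamma\in(0,1)$. For all sufficiently small $\epsilon$, each of the following occurs in a planar example satisfying the hypotheses of the relevant corollary. In the last two, $\Theta$ and $\psi$ are convex.*

1. *$\langle g_X-g_Y,v\rangle\ge\gamma\beta\ln\frac1\epsilon$, with $B$ depending only on $\gamma$.*
2. *$p=2$ and $\mathcal R\ge\gamma\frac{\beta^2}{4\kappa}\ln^2\frac1\epsilon$, for any $\kappa>0$ fixed in advance.*
3. *$p=1$ and $\mathcal R\ge\beta\exp(-\frac\kappa{\gamma\beta})$, for any $\kappa\le\kappa_0$ fixed in advance, where $\kappa_0>0$ depends only on $\alpha$ and $\gamma$.*

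## 7 Conclusions

A CDF bound for each decision forces the CVaR errors of nearby decisions to cancel. For linear costs we determined the leading term of the remaining error exactly, and for $C^k$ costs we determined its order. An auxiliary model can therefore be much more accurate for choosing a decision than for evaluating one. Our results require bounded costs, and Theorem 4.5 concerns decisions in the interior of the region where the discrepancy bound holds. We leave unbounded costs and the sharp behavior at the boundary of that region open.

## Supplemental Material: Proofs

### Proof of Theorem 4.4

Let $K=[-\frac14,\frac14]\times[-1,1]$, with coordinates $(a,b)$. Let $\theta_s=(1,s)$ for $|s|\le\frac14$, so that $w(\theta_s)\le1$ and $w(\theta_s-\theta_0)=2|s|$. We construct $\mu$ as a product of two signed measures of total mass zero. Fix $q\in(0,1)$. Constants denoted by $C$ or $O(1)$ depend only on $q$.

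**The factor in $b$.** Let $\nu$ be the image under $b=\cos\phi$ of the signed measure
$$\frac4{\pi^2}\sum_{j\ge0}(-1)^jq^{2j+1}\cos\big((2j+1)\phi\big)\,d\phi,\qquad\phi\in[0,\pi].$$
It has total mass zero and finite total variation $V$, and $\int b\,d\nu=2q/\pi$.

Write a non-real $z$ as $z=\frac12(\omega+\omega^{-1})$ with $|\omega|<1$. From $z-\cos\phi=(1-\omega e^{i\phi})(1-\omega e^{-i\phi})/(2\omega)$ we get
$$-\ln|z-\cos\phi|=\ln|2\omega|+2\sum_{l\ge1}\frac{\operatorname{Re}(\omega^l)}l\cos l\phi .$$
Consequently,
$$U(z)\triangleq-\int\ln|z-b|\,d\nu(b)=\frac4\pi\operatorname{Re}\arctan(q\omega)=\frac2\pi\arctan\frac{2q\operatorname{Re}\omega}{1-q^2|\omega|^2}.$$
So $|U(z)|\le1$. Also, $U(z)$ has the sign of $\operatorname{Re}\omega$, which is the sign of $\operatorname{Re}z$.

**The factor in $a$.** Fix $\rho\in(0,\frac14)$ with $q(1+8\rho^2V)\le1$. For $0<r<\rho$, put
$$T_0(a)=\frac12\ln\frac{a^2+\rho^2}{a^2+r^2},\qquad T(a)=\big(T_0(a)-T_0(\tfrac14)\big)^+ .$$
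The function $T$ is even, nonincreasing in $|a|$, and supported in $[-\frac14,\frac14]$. It satisfies
$$|T-T_0|\le8\rho^2,\qquad|T'|\le\frac1{2r},\qquad T(0)\le\ln\frac1r ,$$
and $T(a)=\ln\frac1r+O(1)$ for $|a|\le r$.

Let $\tau(da)=-T'(a)\,da$, so that $\tau((z,\infty))=T(z)$. Define $\mu=q\epsilon\,\tau\otimes\nu$.

**Verification of (H).** Half-planes with boundary parallel to an axis have $\mu$-measure zero. For $s\ne0$,
$$\mu(a+sb>t)=q\epsilon\int T(t-sb)\,d\nu(b).$$
With $T_0$ in place of $T$, the integral equals
$$U\Big(\frac{t+ir}s\Big)-U\Big(\frac{t+i\rho}s\Big).$$
The two arguments have the same real part. The two values therefore have the same sign, and differ by at most $1$. Hence
$$|\mu(a+sb>t)|\le q\epsilon(1+8\rho^2V)\le\epsilon.$$
The remaining half-planes follow by taking limits and complements.

**The two laws.** The positive and negative parts $\mu^\pm$ have a common mass
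$$m_0=q\epsilon VT(0)\le\epsilon V\ln\frac1r.$$
Suppose that $m_0\le\min(\alpha,1-\alpha)$, and put
$$P_X=\mu^++(1-m_0)\delta_{(0,0)},\qquad P_Y=\mu^-+(1-m_0)\delta_{(0,0)} .$$
Under both laws, $t=0$ attains the minimum in (1) for every decision. Since $\nu$ has mass zero and $T$ is even, for $|s|\le r$ we obtain
$$\alpha\Delta(\theta_s)=\int(a+sb)^+d\mu=q\epsilon\int\!\!\int_0^{sb}T(z)\,dz\,d\nu(b)=\epsilon s\Big(\frac{2q^2}\pi\ln\frac1r+O(1)\Big).\tag{10}$$

Choose $q^2>\gamma$, $r=d/2$, $\theta=\theta_r$ and $\theta'=\theta_0$. If $c$ is small enough, then $r<\rho$, the condition on $m_0$ holds, and the $O(1)$ term is absorbed by $(q^2-\gamma)\ln\frac1d$. $\square$

### Proof of Theorem 4.5

Let $\mu$ be the difference of the two laws on path space. Its total variation is at most $2$. Constants $C$ depend only on $k$ and on the fixed functions $\varphi,\chi$ chosen below.

**Decomposition by scales.** We use a standard Littlewood–Paley decomposition. Fix a real even Schwartz function $\varphi$ with integral $1$ and Fourier transform supported in $[-1,1]$. Let $S=(\cdot)^+*\varphi$. Then
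$$S(z)-z^+=\int_{|z|}^\infty(v-|z|)\,\varphi(v)\,dv$$
is bounded and rapidly decreasing.

Put $\Psi(z)=S(z)-2S(z/2)$. This is a Schwartz function. Its Fourier transform is supported in $[-1,1]$, because $\Psi''(z)=\varphi(z)-\frac12\varphi(z/2)$. With $y_j=2^{-j}$, telescoping gives the uniformly convergent expansion
$$z^+=S(z)+\sum_{j\ge1}y_j\Psi(z/y_j).\tag{11}$$

**One scale.** We claim that, for $0<y\le1$, $|s|\le\frac12$ and $t\in\mathbb R$,
$$\Big|\int x'(s)\,\Psi'\Big(\frac{x(s)-t}y\Big)d\mu(x)\Big|\le C\big(\epsilon+(\epsilon y)^{1-1/k}\big).\tag{12}$$

Fix an even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-2,2]$. For $N\ge1$, define
$$L(g)=-\int N^2\chi'(Nv)\,g(v)\,dv .$$
Suppose that $g$ is continuous with polynomial growth, and that its distributional Fourier transform is supported in $[-1,1]$. Then convolution with $N\chi(N\cdot)$ reproduces $g$, and so $L(g)=g'(0)$.

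For a path $x$, let
$$g_x(v)=\Psi\Big(\frac{x(s+yv)-t}y\Big)\quad\text{for }|v|\le\frac1{2y},$$
and let $g_x(v)=0$ otherwise. By (3), $|\int g_x(v)\,d\mu(x)|\le C\epsilon$ for each $v$. Therefore
$$\Big|\int L(g_x)\,d\mu(x)\Big|\le C\epsilon N.\tag{13}$$

Put $a=(x(s)-t)/y$ and $b=x'(s)$, and define
$$P(v)=\sum_{i=2}^{k-1}\frac{x^{(i)}(s)}{i!}\,y^{i-1}v^i,\qquad h_x(v)=\sum_{j=0}^{k-2}\Psi^{(j)}(a+bv)\,\frac{P(v)^j}{j!}.$$
Since $|b|\le1$, each function $\Psi^{(j)}(a+bv)$ has Fourier support in $[-1,1]$. Multiplication by a polynomial does not enlarge this support. As $P(0)=P'(0)=0$, it follows that
$$L(h_x)=h_x'(0)=b\,\Psi'(a).$$

For $|v|\le\frac1{2y}$, the argument of $\Psi$ in $g_x$ differs from $a+bv+P(v)$ by at most $y^{k-1}|v|^k$, and $|P(v)|\le yv^2$. Taylor's theorem for $\Psi$ then gives
$$|g_x(v)-h_x(v)|\le Cy^{k-1}\big(|v|^k+|v|^{2k-2}\big).$$
For $|v|>\frac1{2y}$, we have $|h_x(v)|\le C(1+|v|)^{k^2}$ and $1\le(2y|v|)^k$. Thus, for all $v$,
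$$|g_x(v)-h_x(v)|\le Cy^{k-1}|v|^k(1+|v|)^{k^2}.$$
Integrating against $N^2|\chi'(Nv)|$ yields $|L(g_x)-b\Psi'(a)|\le C(y/N)^{k-1}$, uniformly in $x$.

Together with (13), this bounds the left side of (12) by $C\epsilon N+C(y/N)^{k-1}$. The choice $N=\max\{1,y^{1-1/k}\epsilon^{-1/k}\}$ proves (12).

**Summation.** Fix $|t|\le1$. By (11), $\int(x(s)-t)^+d\mu=\sum_{j\ge0}H_j(s)$, where
$$H_0(s)=\int S(x(s)-t)\,d\mu,\qquad H_j(s)=y_j\int\Psi\Big(\frac{x(s)-t}{y_j}\Big)d\mu\quad(j\ge1).$$
On $[-1,1]$, we have $|H_0|\le C\epsilon$ by (3), and $|H_0^{(k)}|\le C$ by the chain rule. The Landau–Kolmogorov inequality on $[-1,1]$ states that
$$\|H'\|_\infty\le C\big(\|H\|_\infty+\|H\|_\infty^{1-1/k}\|H^{(k)}\|_\infty^{1/k}\big).$$
It gives $|H_0'|\le C\epsilon^{1-1/k}$.

There are at most $\log_2\frac1d$ indices $j\ge1$ with $y_j>d$. For these, we bound $|H_j'|$ by (12). For the other indices $j\ge1$, we use $|H_j|\le C\epsilon y_j$, which follows from (3). Summing the geometric series gives
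$$\sum_{j\ge0}|H_j(s)-H_j(s')|\le Cd\Big(\epsilon^{1-1/k}+\epsilon\ln\frac1d\Big).$$
Lemma 4.2 with $u(x)=x(s)$, $u'(x)=x(s')$ and $h=d$ proves part 1.

**Sharpness.** The paths are $1$-Lipschitz, so $|\Delta(s)-\Delta(s')|\le2d$. With part 1, this gives the upper estimate in part 2.

For the lower estimate, first take the paths $x(s)=a+sb/2$ under the laws constructed for Theorem 4.4, decreasing $\epsilon$ if necessary. Between $0$ and $d$, they give an error of order at least $d\min\{1,\epsilon\ln\frac1d\}$.

Next, let $Z$ be uniform on $[-\frac12,\frac12]$, and put
$$Y(s)=Z,\qquad X(s)=Z+\epsilon\sin(\epsilon^{-1/k}s).$$
The hypotheses hold for $\epsilon\le\frac12$, and $\Delta(s)=\epsilon\sin(\epsilon^{-1/k}s)$. Hence $\Delta(d)-\Delta(0)\ge\frac12d\,\epsilon^{1-1/k}$ for $d\le\epsilon^{1/k}$. The larger of the two errors has the required order. $\square$

### Proof of Theorem 5.1

By Theorem 4.1, it suffices to show that replacing $P_Y$ by its empirical law changes the CVaR difference by at most $d\eta/\alpha$. Let $\hat\mu$ be the difference of these two laws. For a Borel set $A\subseteq K$ and a bounded measurable function $f$, put
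$$\Gamma(A,f)=\sup_t|\hat\mu(A\cap\{f>t\})|.$$
Consider the variable equal to $f$ on $A$ and to a constant below $\inf f$ elsewhere. The quantity $\Gamma(A,f)$ is at most the uniform error of its empirical CDF. Integrating Theorem 2.2 therefore gives $\mathbb E\,\Gamma(A,f)\le\sqrt{\pi/(2n)}$.

Take $u,u',h,b$ as in the proof of Theorem 4.1, and let $u_s=u+shb$. Then
$$(u'-t)^+-(u-t)^+=h\int_0^1\!\!\int_0^1\big(\mathbf 1\{b>v\}-\mathbf 1\{b<-v\}\big)\mathbf 1\{u_s>t\}\,dv\,ds.$$
By Lemma 4.2, for every $\alpha$ the change in the CVaR difference is at most $h\Gamma^*/\alpha$, where
$$\Gamma^*=\Gamma(K,u')+\int_0^1\!\!\int_0^1\big[\Gamma(\{b>v\},u_s)+\Gamma(\{b<-v\},u_s)\big]\,dv\,ds.$$
We have $\mathbb E\,\Gamma^*\le3\sqrt{\pi/(2n)}$, and changing one sample changes $\Gamma^*$ by at most $3/n$. The bounded differences inequality (McDiarmid 1989) gives
$$P(\Gamma^*>\mathbb E\,\Gamma^*+z)\le e^{-2nz^2/9}.$$
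So $\Gamma^*\le2\eta$ with probability at least $1-\delta$. Since $h=d/2$, the result follows. $\square$

### Proof of Theorem 6.3

We use the construction in the proof of Theorem 4.4, with $q^4>\gamma$.

**Gradients.** Take $r=\epsilon$, so that $m_0\to0$ as $\epsilon\to0$. The $a$-marginals of $\mu^\pm$ have densities at most $\epsilon V/(2r)=V/2$. Each gives mass $m_0/2$ to $\{a>0\}$, because $\mu(a>0)=0$ and $|\mu|$ is symmetric in $a$.

Replace the atom at the origin by a common measure on the line $b=0$. Spread mass $\alpha-m_0/2$ uniformly over $a\in(0,\frac14)$, and mass $1-\alpha-m_0/2$ uniformly over $a\in(-\frac14,0)$. This leaves $\mu$ unchanged.

Now $X_{\theta_0}$ and $Y_{\theta_0}$ both have VaR zero and densities at most $B=V/2+4$. For $v=(0,\frac12)$, we have $w(v)=1$ and
$$\langle g_X-g_Y,v\rangle=\frac1{2\alpha}\int b\,\mathbf 1\{a>0\}\,d\mu=q^2\beta\,T(0)=q^2\beta\Big(\ln\frac1\epsilon+O(1)\Big).$$
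This proves part 1.

**Regret.** Keep the atom at the origin. Let $\Theta=\{\theta_s:|s|\le\frac14\}$, and put
$$\ell=\frac1\alpha\int b\,\mathbf 1\{a>0\}\,d\mu^-,\qquad\psi(\theta_s)=\kappa|2s|^p-\ell s .$$
Then
$$J_Y(\theta_s)-J_Y(\theta_0)-\kappa|2s|^p=\frac1\alpha\int\big[(a+sb)^+-a^+-sb\,\mathbf 1\{a>0\}\big]d\mu^- .$$
The integrand lies between $0$ and $|s|\,\mathbf 1\{|a|\le|s|\}$. Hence (9) holds with $\theta_Y=\theta_0$, and at $s=-r$ the right side is at most $r\epsilon V/\alpha$. Writing $d=2r$ and using (10), we obtain
$$\mathcal R\ge J_X(\theta_0)-J_X(\theta_{-r})\ge\beta d\Big(q^2\ln\frac1d-C\Big)-\kappa d^p .\tag{14}$$
This is valid whenever $d<2\rho$ and $\epsilon V\ln\frac2d\le\min(\alpha,1-\alpha)$.

For $p=2$, take $d=q^2\beta\ln(1/\epsilon)/(2\kappa)$. Both conditions hold for small $\epsilon$, and (14) gives
$$\mathcal R\ge(q^4-o(1))\,\frac{\beta^2}{4\kappa}\ln^2\frac1\epsilon .$$
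This proves part 2.

For $p=1$, define $d$ by $q^2\ln\frac1d=\kappa/\beta+C+1$. As $\epsilon\to0$, we have $d\to0$ and $\epsilon V\ln\frac2d\to\pi\alpha\kappa V/q^2$. This limit is below $\min(\alpha,1-\alpha)$ if $\kappa_0$ is small enough. Then (14) gives
$$\mathcal R\ge\beta d=\beta\exp\Big(-\frac{\kappa/\beta+C+1}{q^2}\Big).$$
Since $q^2>\gamma$, this is at least $\beta\exp(-\frac\kappa{\gamma\beta})$ for small $\epsilon$, which proves part 3. $\square$
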